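# Minimax-Optimal Caching in Hindsight Under the Partial-Feedback Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache stores $C$ out of $N$ files and sees a request only when it is a hit. Liu and Zhang gave a policy with regret $O(CN\sqrt T)$ over $T$ slots. We determine the optimal regret up to absolute constants, for all $N\ge 2C$ and all $T$, when requests may react to past cache contents. Against the best configuration in hindsight, the optimal expected regret is**
$$\min\Big\{T,\ \sqrt{CT\ln(N/C)}+N\ln^2(e+T/N)\Big\}.$$
**For the weaker pseudo-regret, which is what Liu and Zhang bound, the same formula holds without the square. One policy, under two tunings, attains both rates. It also has a high-probability guarantee and takes $O(C\log N)$ amortized time per slot.**

***Index Terms*—Online caching, partial feedback, minimax regret, sparse semi-bandits**

## I. Introduction

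Online learning gives caching guarantees that need no statistical model of the traffic. When the cache sees every request, the optimal regret is $\Theta(\sqrt{CT})$ for long horizons, however large the library is [5], [17]. In many systems, though, a request reaches the cache only if the file is stored there. The cache must then give up hits to discover new files.

Bura et al. [7] studied this regime for i.i.d. requests. Liu and Zhang [13] treated arbitrary requests. Their policy FTPL+GR combines Follow-the-Perturbed-Leader with Geometric Resampling. It has regret $O(CN\sqrt T)$ and amortized running time $\tilde O(N^2)$ per slot.

The problem is also a semi-bandit problem with sparse rewards. General semi-bandit policies give regret $O(\sqrt{CNT})$ [2], and data-dependent ones give $\tilde O(\sqrt{NT})$ [18]. For $C=1$, Bubeck, Cohen and Li [6] obtained $O(\sqrt{T\log N}+N\log T)$, answering a question of Kwon and Perchet [11]; see also [9], [15]. For general $C$, the sparse bound of Erez and Koren [10] has an additive term equal to the number of competing policies, here $\binom NC$.

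These worst-case bounds for partial feedback compare the cache with a configuration chosen before the interaction. If users react to what was cached, the best configuration in hindsight can do much better than any such choice. For dense losses, Bacchiocchi, Cesari and Colomboni [4] recently showed that reactive adversaries make regret in hindsight strictly larger. We therefore ask: *what is the smallest regret in hindsight that a cache can guarantee from its hits alone, and can a fast policy achieve it?*

### A. Contributions

- We propose FTRL+OC, Follow-the-Regularized-Leader with Over-Counting. It improves the bound of [13] to $O(\sqrt{CT\ln(N/C)}+N\ln(e+T/N))$. With the last logarithm squared, the bound also holds against the best configuration in hindsight (Theorem 1).
- We prove matching lower bounds for both notions of regret under reactive requests, at every horizon (Theorem 2). In particular, the squared logarithm is necessary. To our knowledge, the rate in hindsight is new even for $C=1$.
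- We implement the policy exactly with $O((N+CT)\log N)$ operations in total (Theorem 3).

## II. System Model

There are $N$ files and a cache of capacity $C\le N/2$. Throughout,
$$M=N/C,\qquad \Lambda=\ln(e+T/N).$$
In slot $t$ the policy selects a configuration $\boldsymbol y(t)$ from $\mathcal Y=\{\boldsymbol y\in\{0,1\}^N:\|\boldsymbol y\|_1\le C\}$. As in [13], at most one file is requested, so the request is a vector $\boldsymbol x(t)\in\{0,1\}^N$ with $\|\boldsymbol x(t)\|_1\le1$. The policy observes only $(x_i(t)y_i(t))_{i\le N}$.

In an *adaptive request model*, $\boldsymbol x(t)$ may be random and may depend on everything before slot $t$. Given that past, it is independent of $\boldsymbol y(t)$. Fixed sequences and i.i.d. requests are special cases.

The *regret in hindsight* and the *pseudo-regret* are
$$R_T=\max_{\boldsymbol y\in\mathcal Y}\sum_{t=1}^T\langle \boldsymbol y-\boldsymbol y(t),\boldsymbol x(t)\rangle,\qquad
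\bar R_T=\max_{\boldsymbol y\in\mathcal Y}\mathbf E\sum_{t=1}^T\langle \boldsymbol y-\boldsymbol y(t),\boldsymbol x(t)\rangle .$$
We always have $\bar R_T\le\mathbf E R_T\le T$. For a fixed sequence, $\bar R_T$ and $\mathbf ER_T$ both equal the regret defined in [13]. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

## III. Overview of the Caching Policy

### A. Preliminary: FTRL in price form

FTRL with a separable regularizer keeps a score $\sigma_i$ for each file. It caches file $i$ with probability $p_i=q(\lambda-\sigma_i)$, where $q$ is a nonincreasing function and the *price* $\lambda$ solves
$$\sum_{i=1}^N q(\lambda-\sigma_i)=C. \tag{1}$$

Fix parameters $W\ge2$ and $L\ge8$. Let $\zeta:(0,1]\to[0,\infty)$ be continuous, with $\zeta(1)=0$ and slope $-(W2^k+L4^k)$ on $(2^{-k},2^{1-k})$ for each $k\ge1$. Away from the breakpoints,
$$\frac Wp+\frac L{p^2}\le-\zeta'(p)\le\frac{2W}p+\frac{4L}{p^2}. \tag{2}$$
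We take $q(z)=\zeta^{-1}(z^+)$. This is a piecewise-linear version of the mixture of entropy and log-barrier introduced in [6].

The left side of (1) is continuous, decreases from $N$ to $0$, and is strictly decreasing once below $N$. Hence the price is unique, and raising a score cannot lower it.

To realize the probabilities we use systematic sampling [14], which was applied to caching in [16]. Divide $[0,C)$ into consecutive intervals of lengths $p_1,\dots,p_N$, and draw $\omega$ uniformly from $[0,1)$. Cache the $C$ files whose intervals contain $\omega,\omega+1,\dots,\omega+C-1$.

### B. FTRL with Over-Counting (OC)

An unbiased policy adds $1/p_i$ to the score after a hit. Some files are then badly underestimated by chance, and adaptive requests can single them out. We add the larger amount
$$u(p)=\frac1p\Big(1+\min\Big\{1,\frac2{Wp}\Big\}\Big). \tag{3}$$

Optimistic estimates go back to Exp3.P [3], and Audibert and Bubeck [1] inflate only the observed rewards, as we do. Those analyses keep all probabilities above a fixed floor, which would put a power of $N$ in our leading term. We use no floor. The hits of a rarely cached file simply count twice.

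**Algorithm 1** FTRL+OC, with parameters $W,L$

1. Set $\sigma_i\leftarrow0$ for all $i$.
2. For $t=1,\dots,T$:
   - Solve (1) and set $p_i\leftarrow q(\lambda-\sigma_i)$.
   - Draw $\boldsymbol y(t)$ by systematic sampling.
   - If a hit on file $i$ occurs, set $\sigma_i\leftarrow\sigma_i+u(p_i)$.

## IV. Performance Guarantees of FTRL+OC

**Theorem 1** *Let $W=2+2\sqrt{T/(C\ln(eM))}$. The following hold for every adaptive request model.*

*(a) With $L=8$,*
$$\bar R_T\le16\sqrt{CT\ln(eM)}+138\,N\Lambda .$$

*(b) With $L=8\Lambda$,*
$$\mathbf ER_T\le18\sqrt{CT\ln(eM)}+142\,N\Lambda^2 .$$

*(c) Let $\delta\in(0,1)$. Replace $\ln(eM)$ by $\ln(eM/\delta)$ in $W$, and take $L=8(\Lambda+\ln(1/\delta))$. With probability at least $1-\delta$,*
$$R_T=O\Big(\sqrt{CT\ln(eM/\delta)}+N\Lambda\big(\Lambda+\ln(1/\delta)\big)\Big).$$

Together with the trivial bound $T$, parts (a) and (b) are optimal.

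**Theorem 2** *There is an absolute constant $c>0$ such that, for all $N\ge2C$, all $T\ge1$ and every policy:*

*(a) some i.i.d. request model gives $\bar R_T\ge c\min\{T,N\Lambda\}$;*

*(b) some adaptive model gives $\bar R_T\ge c\min\{T,\sqrt{CT\ln M}+N\Lambda\}$;*

*(c) some adaptive model gives $\mathbf ER_T\ge c\min\{T,\sqrt{CT\ln M}+N\Lambda^2\}$.*

If $T\le (N^2/C)\log_2M$, the term $N\Lambda$ dominates Theorem 1(a), as shown in Section VI. In that range Theorem 2(a) makes the bound optimal even for fixed sequences. For fixed sequences at longer horizons, our bound is within $O(\sqrt{\ln M})$ of optimal, by Theorem 2(a) and the full-feedback lower bound [5]. We do not close that gap.

**Running time of FTRL+OC.** Since $q$ is piecewise linear, (1) can be solved exactly without visiting every file. Lazy updates in a similar spirit were used under full feedback in [8].

**Theorem 3** *With any tuning of Theorem 1, the policy can be run with $O(N)$ memory words and $O((N+CT)\log N)$ arithmetic operations in total.*

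**Proof** Call $z\le0$ piece $0$ of $q$, and $[\zeta(2^{1-k}),\zeta(2^{-k})]$ piece $k$. While $\lambda-\sigma_i$ stays on one piece, $p_i$ is affine in $\lambda$. Store its two coefficients at a leaf of a balanced tree with subtree sums. Systematic sampling then takes $C$ descents of the tree.

Also keep the files in a heap, keyed by the price at which they leave their current piece. After a hit, update that file and solve the affine equation at the root. While the solution exceeds the smallest key, advance the corresponding file by one piece and solve again. Each step costs $O(\log N)$.

It remains to count the advances. By Lemma 1 below, a hit moves its file back by at most one piece. Every file starts on a piece $k\ge\log_2M$. A file on piece $k\ge1$ satisfies $L(2^{k-1}-1)\le\lambda$, and (7) below gives $\lambda=O(LM(1+T/N))$. Hence $k\le\log_2M+O(\Lambda)$ throughout. There are therefore at most $T+O(N\Lambda)=O(T+N)$ advances. ∎

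## V. Analysis

We first reduce the regret, on every sample path, to the underestimation of individual files. We then bound that underestimation for all files at once.

Let $G_i$ be the number of requests for file $i$ so far, and $H$ the total number of hits. Define the *gap* $z_i=\lambda-\sigma_i$ and the *deficit* $d_i=G_i-\sigma_i$. We split each update into a *score step*, in which $\lambda$ is held fixed, and a *price step*, in which $\lambda$ rises until (1) holds again.

**Lemma 1** *Let $p=q(z)$, $u=u(p)$ and $p'=q(z-u)$. Put $\chi(p)=\min\{2,8/(Wp)\}$. Then*
$$\frac1p-\frac1{p'}\le\frac uL,\qquad p'\le\frac43p,\qquad up'\le1+\chi(p). \tag{4}$$

**Proof** Since $\zeta(q(z))=z^+$, integrating (2) gives
$$u\ge\zeta(p)-\zeta(p')\ge W\ln\frac{p'}p+L\Big(\frac1p-\frac1{p'}\Big).$$
This proves the first claim. The second follows from $u/L\le1/(4p)$, and it implies $up'\le8/3$. Also $1-p/p'\le\ln(p'/p)\le u/W$, so $p'-p\le8/(3W)$. Therefore
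$$up'=up+u(p'-p)\le1+\frac2{Wp}+\frac{16}{3Wp}\le1+\frac8{Wp}.\qquad∎$$

Let $X$ be the sum of $\chi(p_i)$ over all hits, so that $X\le 2T$. Given the past and a request for $i$, a hit has probability $p_i$. We have $p\chi(p)\le8/W$ and $1+p(e^{\chi(p)/2}-1)\le1+p\chi(p)$. Hence
$$\mathbf EX\le8T/W,\qquad \mathbf Ee^{X/2}\le e^{8T/W}. \tag{5}$$

**Lemma 2** *Let $A=2CW\ln(eM)+8NL\Lambda$. After slot $T$, on every sample path and for every set $S$ of $C$ files,*
$$\sum_{i\in S}G_i-H\le2A+2X+2N+\sum_{i\in S}(d_i-z_i^+). \tag{6}$$

**Proof** The initial price is $\lambda_1=\zeta(1/M)\le2W\ln M+4LM$. Define
$$F(z)=\int_z^{\lambda_1}q(v)\,dv,\qquad \Phi=C\lambda+\sum_iF(\lambda-\sigma_i).$$
As a function of $\lambda$, $\Phi$ is convex and is minimized at the solution of (1). So price steps do not increase it. A score step increases it by $F(z-u)-F(z)\le up'\le1+\chi(p)$. Thus, at the end,
$$\Phi\le2CW\ln M+4LN+H+X.$$

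For a lower bound, put $\alpha=e^{-\Lambda}\le1/2$. Scores are nonnegative, so $z_i^+\le\lambda$ and
$$F(z_i)=z_i^-+F(z_i^+)\ge z_i^-+F(\lambda).$$
Split the integral defining $F(\lambda)$ according to whether $q\ge\alpha/M$. By (2),
$$-F(\lambda)\le\int_{\alpha/M}^{1/M}p\,|\zeta'(p)|\,dp+\frac{\alpha\lambda}M\le\frac{2W}M+4L\Lambda+\frac{\alpha\lambda}M .$$
Combining these bounds gives $(1-\alpha)C\lambda+\sum_iz_i^-\le H+X+A$. Since $1/(1-\alpha)\le1+2\alpha\le2$ and $\alpha H\le N$,
$$C\lambda+\sum_iz_i^-\le H+2N+2X+2A. \tag{7}$$
Now sum the identity $G_i=\lambda+z_i^-+(d_i-z_i^+)$ over $S$. ∎

By (6), a deficit is harmless while it is smaller than the file's gap. The next lemma is the main step. It bounds the total excess over the whole library.

**Lemma 3** *For every $B\ge0$, after slot $T$,*
$$\mathbf E\sum_{i=1}^N(d_i-z_i^+-B)^+\le NWe^{-B/W}+2Te^{-L/8}. \tag{8}$$

**Proof** Put $\kappa=L/8$. For real $U$ and $\ell>0$, define
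$$\Psi(U,\ell)=\int_0^{U^+}\min\{1,e^{v/\ell-\kappa}\}\,dv .$$
This function has three properties.

(i) It is nondecreasing in $U$ and nonincreasing in $\ell$.

(ii) $(U-\kappa\ell)^+\le\Psi(U,\ell)\le\ell e^{U/\ell-\kappa}$.

(iii) $\Psi(U-\kappa\xi,\ell-\xi)\le\Psi(U,\ell)$ for $0\le\xi<\ell$.

The first two follow directly from the definition. For (iii), write
$$\Psi(U,\ell)=\int_{-\infty}^{U-\kappa\ell}\mathbf 1\{r\ge-\kappa\ell\}\min\{1,e^{r/\ell}\}\,dr .$$
The change in (iii) preserves the upper limit, and the integrand is nondecreasing in $\ell$.

Fix a file $i$. We follow $\Psi(U,\ell)$ along
$$U=d_i+\kappa W-B,\qquad \ell=\max\{W,2/q(z_i)\}.$$
By (i) and (ii), its initial value is at most $\Psi(\kappa W-B,W)\le We^{-B/W}$. A price step leaves $U$ unchanged and cannot decrease $\ell$, so it cannot increase $\Psi$. Only requests for $i$, with their score steps, remain to be considered.

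Condition on the past and on a request for $i$. Let $p=q(z_i)$ and $\beta=1/(p\ell)\le1/2$. Then (3) reads $u=\ell(\beta+2\beta^2)$. A miss leads to $(U+1,\ell)$. A hit leads to $(U+1-u,\ell-\xi)$ for some $\xi\ge0$.

We claim that $\kappa\xi\le\ell\beta^2$. If $\ell=W$, then $\xi=0$. Otherwise $\beta=1/2$ and $u=\ell=2/p$, and (4) gives $\kappa\xi\le2\kappa u/L=\ell/4$. This proves the claim. By (iii) and (i), the value after a hit is therefore at most $\Psi(U+1-\bar u,\ell)$, where $\bar u=\ell(\beta+\beta^2)$.

So the expected change of $\Psi$ is at most
$$\big[\Psi(U+1,\ell)-\Psi(U,\ell)\big]-p\big[\Psi(U+1,\ell)-\Psi(U+1-\bar u,\ell)\big]. \tag{9}$$
Let $h(v)=\min\{1,e^{v/\ell-\kappa}\}$. The first bracket is at most $h(U+1)$. The derivative of $\Psi(\cdot,\ell)$ at $v\ne0$ is at least $h(v)-e^{-\kappa}$. Also $h(U+1-r)\ge h(U+1)e^{-r/\ell}$ for $r\ge0$. Hence the subtracted term in (9) is at least
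$$p\ell\big(1-e^{-\beta-\beta^2}\big)h(U+1)-p\bar u\,e^{-\kappa}\ \ge\ h(U+1)-2e^{-\kappa}.$$
Here we used $e^{-\beta-\beta^2}\le1-\beta$ on $[0,1/2]$ and $p\bar u=1+\beta$. Each request thus adds at most $2e^{-\kappa}$ in expectation. The expected final sum of $\Psi$ over all files is at most the right side of (8).

Finally, let $p=q(z_i)$ at the end. Since $W\ge2$, (2) gives
$$\kappa(\ell-W)\le2\kappa(1/p-1)\le\zeta(p)=z_i^+ .$$
So (ii) yields $\Psi\ge(d_i-z_i^+-B)^+$. ∎

**Proof of Theorem 1** For (a) and (b), the choice of $W$ and the inequality $C\ln(eM)\le N$ give
$$CW\ln(eM)\le2N+2\sqrt{CT\ln(eM)},\qquad T/W\le\tfrac12\sqrt{CT\ln(eM)}. \tag{10}$$

(a) Since $p\,u(p)\ge1$, we have $\mathbf Ed_i\le0$. By (5) and (6), $\bar R_T\le2A+16T/W+2N$. Now apply (10).

(b) By (6), for every $B\ge0$,
$$R_T\le2A+2X+2N+CB+\sum_{i=1}^N(d_i-z_i^+-B)^+. \tag{11}$$
Take $B=W\ln M$. By Lemma 3, the last sum has expectation at most $CW+2N$. Hence
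$$\mathbf ER_T\le5CW\ln(eM)+16T/W+128N\Lambda^2+4N,$$
and (10) gives the claim.

(c) Take $B=W\ln(M/\delta)$. The last sum in (11) now has expectation at most $\delta(CW+2N)$. By Markov's inequality, it exceeds $2CW+4N$ with probability at most $\delta/2$. By (5), $X$ exceeds $16T/W+2\ln(2/\delta)$ with probability at most $\delta/2$. Outside these two events,
$$R_T=O\big(CW\ln(eM/\delta)+T/W+NL\Lambda\big).$$
Substituting $W$ and $L$ completes the proof. ∎

**Remark 1** *If up to $K$ distinct files are requested per slot, the score steps can be analyzed one file at a time. Parts (a) and (b) then hold with $T$ replaced by $KT$.*

## VI. Lower Bounds

### A. The cost of finding hidden files

Our first two constructions use $C$ *anchor* files, each requested with probability $\rho$ per slot, and disjoint *groups* of $D$ other files. Any remaining files are never requested. The anchors play the role of the default label in [9].

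Each group has an independent label $\theta$. It equals $0$ with probability $1/2$, and is otherwise a uniform file of the group. If $\theta=i$, we call $i$ *hidden*. No other file of the group is requested.

Fix a group and a period of slots. Let $k_i$ count the slots of the period in which $i$ is cached, and let $\mathbf E_0,\mathbf E_i$ denote expectation given the label. The following is a change of measure in the style of Lai and Robbins [12].

**Lemma 4** *Suppose that each slot carries a request with conditional probability at most $1/2$. Suppose that a hidden file is requested with probability $\mu\le1/4$ per slot up to its first hit. Suppose also that request probabilities outside the group depend only on the other labels and on the cache's history of configurations and feedback. Then, for every function $f\ge0$ of that history,*
$$\mathbf E_i\big[f\cdot\mathbf 1\{i\text{ is not hit}\}\big]\ge\mathbf E_0\big[fe^{-4\mu k_i}\big].$$

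**Proof** Fix the other labels and a history without a hit on $i$. Its probabilities under the two labels have the same factors, except in slots where $i$ is cached and no hit occurs. There a factor $1-r$, with $r\le1/2$, becomes $1-r-\mu$. The ratio is at least $1-2\mu\ge e^{-4\mu}$. Sum over histories and average over the other labels. ∎

**Lemma 5** *For every policy, some i.i.d. model gives $\bar R_T\ge\frac N{96}\ln\big(1+\frac T{8N}\big)$.*

**Proof** Use $C$ groups of size $D=\lfloor M\rfloor-1$, so that $N/3\le CD\le N$. Let $\rho=1/(8C)$. Request each hidden file with probability $2\rho$ in every slot.

Compare the policy with the set of hidden files, completed by anchors, and measure all request rates relative to $\rho$. The pseudo-regret is then at least a sum of group costs. A group costs $\rho$ for each of its non-hidden files cached in a slot, and $\rho$ for each slot in which it has an uncached hidden file.

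For one group let $v=\frac\rho D\sum_i\mathbf E_0k_i$. Its expected cost given $\theta=0$ is $Dv$. The function $k\mapsto(T-k)e^{-8\rho k}$ is convex on $[0,T]$. By Lemma 4 and Jensen's inequality, the expected cost given $\theta\ne0$ is at least $(\rho T-v)e^{-8v}$.

Put $x=\rho T/D$. If $v\ge\frac1{16}\ln(1+x)$, the first cost is at least $\frac D{16}\ln(1+x)$. Otherwise $v\le\rho T/16$, and the second cost is at least
$$\frac{15}{16}\,\frac{Dx}{\sqrt{1+x}}\ge\frac{15}{16}D\ln(1+x).$$
So the pseudo-regret, averaged over the labels, is at least $\frac{CD}{32}\ln(1+x)$. Some choice of labels attains this average. ∎

### B. The additional cost of hindsight

We now repeat the search in $J$ stages. A hidden file stops being requested as soon as it is found. In every stage the cache must find nearly all hidden files, which costs order $NJ$ hits.

**Lemma 6** *Let $J\ge4$ be an integer and $m=2^J$. If $300m\le M$ and $Nm^4\le T$, then for every policy some adaptive model gives $\mathbf ER_T\ge NJ^2/400$.*

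**Proof** *The model.* Use $mC$ groups of size $D=\lfloor(N-C)/(mC)\rfloor$, so that $mCD\ge N/2$. Let $\rho=1/(10mC)$. Stage $j\le J$ has $\tau_j=2^{j-1}Nm^3$ slots and fresh labels. Put $g_j=\rho\tau_j$. The stages take fewer than $T$ slots, and all later slots are idle.

For every slot of every stage, draw in advance a *candidate* request, independently given the labels. It is each anchor with probability $\rho$, each hidden file with probability $4\rho$, and nothing otherwise. The total probability of a candidate is at most $1/2$. The candidate is requested unless it is a hidden file that was already hit in this stage.

A hidden file *survives* if it is not hit during its stage. If at least $C$ files survive a stage, the model *halts* and sends no more requests.

*One stage.* Condition on a past in which stage $j$ is reached. Let $Q_j=\rho\,\mathbf E\sum_ik_i$, summed over the files of all groups. Let $\pi_j$ be the probability of halting after this stage.

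Apply Lemma 4 with $\mu=4\rho$, together with $\mathbf E_0k_i\le2\mathbf Ek_i$ and Jensen's inequality. The expected number of survivors is at least
$$\frac1{2D}\sum_ie^{-32\rho\mathbf Ek_i}\ \ge\ \frac{mC}2\,e^{-64Q_j/N}.$$
Set $Q^*=\frac N{128}\ln m$. If $Q_j<Q^*$, this expectation is at least $C\sqrt m/2\ge2C$. It is also at most $C+mC\pi_j$, so $\pi_j\ge1/m$. In all cases,
$$Q_j+mQ^*\pi_j\ge Q^*. \tag{12}$$

*The regret.* Let $Z$ be the total number of anchor requests minus the number of hits. Every cached non-anchor leaves an anchor uncached, and hidden files yield at most $mC$ hits per stage. Thus
$$\mathbf EZ\ge\sum_j\mathbf E\big[Q_j\mathbf 1\{\text{stage }j\text{ is reached}\}\big]-JmC. \tag{13}$$

Let $n_{ij}$ count the candidates for hidden file $i$ in stage $j$. Let $Y_j$ count the anchor candidates in stages $1,\dots,j$. Given the labels these are binomial, with means $4g_j$ and at most $2Cg_j$. Define
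$$V=\sum_{j=1}^J\Big[(Y_j-\tfrac52Cg_j)^++\sum_{i\text{ hidden in stage }j}(3g_j-n_{ij})^+\Big].$$
Apply $(x-a)^+\le x^2/(4a)$ to the centered counts. Each positive part then has expectation at most $1$, so $\mathbf EV\le2JmC$.

If the model halts after stage $j$, compare with $C$ survivors. All their candidates in that stage were requested, so they lead the anchors by at least $Cg_j/2-V$. Moreover,
$$Cg_j/2\ge Nm^2/20\ge(m+J)Q^* .$$
If the model never halts, compare with the anchors. In both cases,
$$R_T\ge Z+(m+J)Q^*\,\mathbf 1\{\text{halt}\}-V.$$
Taking expectations and using (12) and (13),
$$\mathbf ER_T\ge Q^*\sum_j\Pr\{\text{stage }j\text{ is reached}\}+JQ^*\Pr\{\text{halt}\}-3JmC\ge J(Q^*-3mC).$$
The last step holds because every stage is reached when the model never halts. Finally, $3mC\le N/100\le Q^*/2$ and $JQ^*/2\ge NJ^2/400$. ∎

### C. The leading term and the proof of Theorem 2

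The last ingredient is proved in the Appendix.

**Lemma 7** *Let $J,\tau$ be positive integers with $2^J\le M$, $J\tau\le T$ and $C\tau\ge N^2$. For every policy, some adaptive model gives $\bar R_T\ge J\sqrt{C\tau}/200$.*

**Proof of Theorem 2** Put $\nu=T/N$. Lemma 5 gives (a). For $\nu\le1$ it gives $\bar R_T=\Omega(T)$, which also proves (b) and (c). So assume $\nu>1$. It suffices to obtain each summand separately.

For (b), let $J=\lfloor\log_2M\rfloor$. If $\nu\ge2JM$, Lemma 7 with $\tau=\lfloor T/J\rfloor$ gives $\Omega(\sqrt{CT\ln M})$. If $\nu<2JM$, then
$$\sqrt{CT\ln M}=N\sqrt{\nu\ln M/M}\le4N\Lambda,$$
so (a) suffices. To check this inequality, note that the last square root is at most $1$ when $\nu\le\sqrt M$. Otherwise it is at most $\sqrt3\ln M$, and $\ln M\le2\Lambda$.

For (c), since $\mathbf ER_T\ge\bar R_T$, only the term $N\Lambda^2$ remains. Let $\nu_0$ be a large absolute constant.

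- If $\nu\le\nu_0$, then $\Lambda=O(1)$ and (a) suffices.
- If $\nu\ge M^2$, then $N\Lambda^2=O(N\nu^{1/4})=O(\sqrt{CT})$ and (b) suffices.
- If $\nu_0<\nu<M^2$, Lemma 6 applies with $J=\lfloor\frac18\log_2\nu\rfloor$ and gives $\Omega(N\Lambda^2)$. ∎

## VII. Conclusion

Under adaptive requests, seeing only hits has two costs. The full-feedback regret $\sqrt{CT}$ is multiplied by $\sqrt{\ln(N/C)}$, and a search cost is added. The search cost is $N\Lambda$ for pseudo-regret and $N\Lambda^2$ in hindsight. FTRL+OC attains both rates with amortized time logarithmic in the library size. We have not determined the exact rate for fixed sequences at long horizons, the optimal dependence on $\delta$, or the rate for $C>N/2$.

## Appendix

### A. Proof of Lemma 7

The model is a knockout tournament. The advantage of a file is switched off once the cache has examined it often enough, a device used in [4]. Within each stage we apply Assouad's argument.

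*The model.* Start with $2^JC$ files. In each stage $j=1,\dots,J$, pair the $K=2^{J+1-j}C$ remaining files in index order. An independent fair sign $s_a$ selects the winner of pair $a$, with $s_a=1$ meaning its first file. The winners proceed to the next stage. All signs are drawn in advance, and $S$ is the set of the $C$ final winners.

Each stage lasts $\tau$ slots, and slots after the last stage are idle. Within a stage put
$$n=\lceil4C\tau/K\rceil,\qquad\varepsilon=\tfrac1{16}\sqrt{K/n}.$$
Since $C\tau\ge K^2$, we have $n\le5C\tau/K$ and $\varepsilon\le1/32$. A pair is *touched* in a slot if one of its files is cached. It is *open* if it was touched in fewer than $n$ earlier slots of the stage.

In each slot, choose a pair uniformly. If it is open, request its winner with probability $(1+\varepsilon)/2$ and its loser otherwise. If it is closed, request either file with probability $1/2$.

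*The comparator.* At most $C\tau/n\le K/4$ pairs are closed, so at least $K/4$ are open in every slot. Given the signs and the history up to the current stage, each winner belongs to $S$ with probability $2C/K$. So the expected number of requests for $S$ in the stage is at least
$$\frac{C\tau}K+\frac{\varepsilon C\tau}{2K}. \tag{14}$$

*The policy.* For a pair $a=(a_1,a_2)$, let $\Delta_a$ be the sum of $y_{a_1}(t)-y_{a_2}(t)$ over the slots in which $a$ is open. Then $|\Delta_a|\le n$. The expected number of hits in the stage is at most
$$\frac{C\tau}K+\frac\varepsilon K\sum_a\mathbf E[s_a\Delta_a]. \tag{15}$$

Fix the earlier signs and the other signs of this stage. Compare the laws of the cache's history, up to the end of the stage, under $s_a=1$ and $s_a=-1$. The feedback distributions differ only when $a$ is both open and touched, which happens at most $n$ times. By data processing, each such slot contributes at most
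$$\frac2K\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{8\varepsilon^2}K$$
to the Kullback–Leibler divergence. By the chain rule, the total is at most $1/32$. Pinsker's inequality bounds the total variation distance by $1/8$, so $\mathbf E[s_a\Delta_a]\le n/8$.

The second term of (15) is therefore at most $\varepsilon n/16\le5\varepsilon C\tau/(16K)$. Subtracting (15) from (14), the stage contributes at least
$$\frac{3\varepsilon C\tau}{16K}\ge\frac3{256}\sqrt{\frac{C\tau}5}\ge\frac{\sqrt{C\tau}}{200}.$$
Sum over the stages, and fix signs that attain the average. The set $S$ is then deterministic, so the bound holds for $\bar R_T$. ∎
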